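# Price Chasing in Adversarial Networks: Three Tight Laws for Utility Regret and Queue Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Modiano studied network utility maximization against an adversary whose only restriction is that an optimal clairvoyant schedule keeps its queues below $V_T$ over $T$ slots. They showed that utility regret or queue length must be $\Omega(V_T)$, achieved $O(\sqrt{TV_T})$ for finite sets of network events, and left the gap open. We determine the optimal worst-case order for arbitrary event sets, assuming that time sharing is allowed and that buffer space has bounded value per unit. With $n=T/V_T$, the order is $V_T\log n/\log\log n$ for networks whose actions differ along finitely many directions. These include multi-hop, multi-commodity networks with adversarial capacities and separable concave utilities. The order is $V_Tn^{1/4}$ if arbitrary components with strongly concave utility are added, and $V_Tn^{1/2}$ in general. One algorithm attains all three rates without knowing $V_T$, whereas Drift-plus-Penalty incurs $\Omega(\sqrt{TV_T})$ on a single queue. In the first class, the algorithm also matches the regret of every clairvoyant schedule with a given buffer size $V$ within a factor $1+\epsilon$, with an additive term and queue lengths of order $\epsilon^{-1}V\log(T/V)$.

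## I. Introduction

MaxWeight [2] and Drift-plus-Penalty [3] use queue lengths as prices. This makes them simple and independent of traffic statistics, but it gives the queues two conflicting jobs. A price should be insensitive to bursts, which calls for long queues, while good delay calls for short ones. In a stationary network, the conflict can be eased by estimating the optimal price from past samples [14]. An adversarial network has no distribution to estimate.

Liang and Modiano [1] formulated the adversarial question as follows. An oracle knows the network events of all $T$ slots, and maximizes total utility subject to emptying every queue at the end. The adversary is *$V_T$-constrained* if the oracle's queues never exceed $V_T$. How small can a causal policy make both its queue length and its utility regret relative to the oracle? They proved a lower bound of $\Omega(V_T)$. Their Tracking Algorithm achieves $O(\sqrt{TV_T})$, with a constant that grows with the number of possible events. They posed closing this gap as an open problem.

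We exploit a feature of this formulation: the oracle is *optimal*, in addition to having short queues. Additional buffer space is therefore of little use to it. We show that, as a consequence, good prices can be followed online with little total movement. What remains is the cost of correcting the queues, and this is governed by the geometry of the action sets.

### A. Main Results

Throughout, action sets are convex (time sharing is allowed) and the event set may be infinite. Statements about regret relative to the oracle also assume that a buffer of size $v$ is worth at most $\Lambda v$ beyond the oracle's utility. This holds under admission control with Lipschitz utilities, or under a Slater condition (Section II-B). Put $n=T/V_T$.

| Class | Description | Optimal order of max(regret, queue length) |
|---|---|---|
| Structured | Actions differ along finitely many directions | $V_T\log n/\log\log n$ |
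| Curved | A structured part plus any part with strongly concave utility | $V_T\,n^{1/4}$ |
| General | Any bounded convex action sets | $V_T\,n^{1/2}$ |

- We introduce the *Price-Chasing Algorithm*. It attains the tabulated order on every network of each class, without knowing $V_T$. Its constants do not depend on the number of events.

- Each class contains a network with at most two queues on which no causal policy does better. Drift-plus-Penalty incurs $\Omega(\sqrt{TV_T})$ on a structured network with one queue, for every value of its parameter.

- For structured networks we also find the shape of the tradeoff. When $V_T$ is known, queue length $O(kV_T)$ suffices for regret $O((k+n^{1/k})V_T)$. Conversely, on the one-queue network, queue length $kV_T$ forces regret $\big(\Omega(n^{1/(2k+1)})-k\big)V_T$.

- For structured networks, the restriction on the oracle's queues can be removed. Given $V$ and $\epsilon$, the algorithm's regret is at most $1+\epsilon$ times that of any clairvoyant schedule with buffer $V$, plus $O(\epsilon^{-1}V\log(T/V))$. Its queues are of the same order as this additive term.

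### B. Related Work

Adversarial queueing theory [4] began with questions of stability. Awerbuch et al. [7] treated single-destination routing in changing topologies. Andrews and Zhang [5], [6] introduced tracking for adversarial wireless channels, and showed that infinite rate sets can make every online scheduler unstable at critical load. Our square-root lower bound is a quantitative form of this phenomenon. Its proof uses the perpendicular move from vector balancing games [24]. Neely [8] added utilities and compared against a frame-based lookahead policy. The closest work to ours is [1].

Later work on adversarial utility problems has changed the feedback or the benchmark. Dai and Huang [9] handle bandit feedback against slowly varying reference policies. Asgari and Neely [11] compete with fixed storage policies. Braverman et al. [10] compete, under bandit feedback, with strategies whose spending stays close to a steady pace. For deviations of size $V$, their bound also contains a term $\sqrt{TV}$. We know of no earlier bound below this order for the benchmark of [1] with arbitrary event sets.

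In stochastic networks, optimal utility-delay tradeoffs were found by Berry and Gallager [12] and Neely [13]. From this literature we take exponential Lyapunov functions [13] and the idea of adding a backlog correction to a learned price [14].

Our reference price adapts Sellke's functional Steiner point for chasing convex functions [15]; see also [16], [17]. The new difficulty is that the functions to be chased depend on the benchmark's actions, which the policy never observes. Our correction uses the hyperbolic entropy of [21] and a classical bound on weighted pseudoinverses [22], [23]. The fact that finitely many update directions prevent drift is familiar from the perceptron cycling theorem [18], [19] and from fluctuation bounds for MaxWeight [20]. Those results do not involve utilities.

### C. Organization of this Paper

Section II describes the model and the three classes. Section III gives the lower bounds and the algorithm for $V_T$-constrained adversaries. Section IV drops the restriction on the oracle's queues, and Section V concludes. Complete proofs are in the appendices.

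## II. System Model

There are $N$ queues and slots $t=0,\dots,T-1$. In slot $t$, the controller observes an event $\omega_t\in\Omega$ and then acts. We identify an action with a pair $(x,u)$, where $x_i$ is the arrival to queue $i$ minus the service offered to it, and $u$ is the utility. After a choice of units, the actions available under $\omega$ form a nonempty compact set
$$\mathcal X_\omega\subseteq[-1,1]^N\times[0,1].$$
We assume that $\mathcal X_\omega$ is convex. Our algorithm maximizes a linear function over this set, so it can always use an extreme point and need not time-share itself.

Queues start empty and evolve by $Q(t+1)=[Q(t)+x_t]^+$. Equivalently,
$$Q_i(t)=\max_{0\le t'\le t}\ \sum_{\tau=t'}^{t-1}x_{\tau,i}.\tag{1}$$
A *schedule* is a sequence of available actions. It *fits buffer $v$* if $Q_i(t)\le v$ for all $i$ and all $t\le T$. By (1), this means that the sum of $x_{\tau,i}$ over every interval is at most $v$. A policy is *causal* if its action in slot $t$ does not depend on later events.

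The oracle of [1] solves
$$\textbf{NUM:}\qquad \max\ \sum_{t=0}^{T-1}u_t\quad\text{s.t.}\quad (x_t,u_t)\in\mathcal X_{\omega_t},\quad Q(T)=0.$$

### A. Asymptotic Notations

We track the dependence on the horizon and the buffer size. Constants in upper bounds are polynomial in $N$ and in the quantities $m,\chi,\Lambda,1/\alpha$ defined below, where applicable. Constants in lower bounds are absolute. We write $b^+=\max\{b,0\}$ and $b^-=\max\{-b,0\}$, and $e_i$ is the $i$th unit vector.

### B. Performance Metrics

Let $U^*$ be the value of NUM and $U^\pi$ the total utility of a policy $\pi$. The *utility regret* is $\mathcal R_T^\pi=U^*-U^\pi$. Our upper bounds control the queues at all times, and our lower bounds apply already to the final queues.

**Definition 1 (Clairvoyant Tradeoff).** For a given event sequence, $J(v)$ is the largest utility of a schedule that fits buffer $v$. If there is none, $J(v)=-\infty$.

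The function $J$ is nondecreasing, and it is concave because the action sets are convex. Its schedules need not end with empty queues. We say that *buffer has value at most $\Lambda$* if NUM is feasible and
$$J(v)\le U^*+\Lambda v\qquad\text{for all }v\ge1.\tag{2}$$

Here are two sufficient conditions.

- *Slater condition.* Suppose every event has an action with $x\le-\sigma\mathbf 1$, where $\sigma>0$. Using it in the last $\lceil v/\sigma\rceil$ slots (or in all slots, if there are fewer) empties the queues. Thus $\Lambda=2/\sigma$ works.

- *Admission control.* Suppose transmissions conserve packets and can be reduced at no cost, and any arrival can be refused at a cost of at most $G_0$ per packet. Decompose a schedule into paths in the time-expanded network, and keep only those leading from an admission to a destination. At most $Nv$ admitted packets are removed. Thus $\Lambda=G_0N$ works.

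**Definition 2 ($(V_T,\Lambda)$-Constrained Dynamics).** An event sequence is $(V_T,\Lambda)$-constrained if (2) holds and some optimal solution of NUM fits buffer $V_T$.

In [1], $V_T$ bounds the total rather than the largest queue length. The two conventions differ by a factor of at most $N$.

### C. Three Classes of Networks

**Definition 3 (Exchange Property).** Let $A_0$ be a matrix with finitely many columns $a_j\in\mathbb R^N$, each with $\|a_j\|_\infty=1$. A set $\mathcal S$ of actions has the *exchange property for $A_0$* if, for all $(x,u),(x',u')\in\mathcal S$, we can write $x'-x=\sum_jc_ja_j$ so that the following holds. For every set $\mathcal I$ of columns, with $a_{\mathcal I}=\sum_{j\in\mathcal I}c_ja_j$, there are
$$(x+a_{\mathcal I},u_1),\ (x'-a_{\mathcal I},u_2)\in\mathcal S\quad\text{with}\quad u_1+u_2\ge u+u'.$$

In words, two actions can trade any part of their difference without losing utility in total.

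**Definition 4 (Network Classes).** Suppose $\mathcal X_\omega=\mathcal S_\omega+\mathcal K_\omega$ for every $\omega$, where both summands are compact convex subsets of $[-1,1]^N\times\mathbb R$. Suppose also that all $\mathcal S_\omega$ have the exchange property for one matrix $A_0$.

- The network is *structured* if $\mathcal K_\omega=\{0\}$ for all $\omega$.
- It is *curved* if, for some $\alpha>0$, each function $x\mapsto\max\{u:(x,u)\in\mathcal K_\omega\}$ is $\alpha$-strongly concave on its domain in the Euclidean norm.
- Every network is *general*, with $\mathcal S_\omega=\{0\}$, $A_0$ empty and $\alpha=0$.

Let $A=[A_0\ \ I_N]$, with columns $a_1,\dots,a_m$. Let $\chi\ge1$ be the largest value of $\|A_{\mathcal B}^{-1}\|_{\infty\to\infty}$ over the invertible $N\times N$ submatrices $A_{\mathcal B}$.

**Proposition 1.** *Every network with one queue is structured. So is every network of the following form, for fixed matrices $P$ and $G$. Under event $\omega$, the controller picks $\zeta$ from a nonempty bounded polyhedron $\{\zeta:G\zeta\le b_\omega\}$. The net arrival is $P\zeta+x^0_\omega$, and the utility is any number between $0$ and $\sum_l U_{\omega,l}((G\zeta)_l)\in[0,1]$. The vectors $b_\omega,x^0_\omega$ and the continuous concave functions $U_{\omega,l}$ may depend arbitrarily on $\omega$.*

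*Proof.* Decompose the difference of two activity vectors into sign-conforming elementary vectors, as in [25]. See Appendix A. ∎

Proposition 1 covers multi-hop, multi-commodity routing with adversarial real-valued capacities, demands, utilities and link costs. It also covers arbitrary interference constraints with finitely many rate vectors, whose availability and energy costs are adversarial. In that case $\zeta$ lists time fractions and admitted traffic. The network simulated in [1] is of this kind.

A typical curved network has net arrivals $P_\omega\zeta+x^0_\omega$, where the real matrix $P_\omega$ is bounded but adversarial, and utility is uniformly strongly concave in $\zeta$. This models flow control when the load that a flow puts on a link varies with fading or losses.

## III. $V_T$-Constrained Adversary Model

For $n\ge16$, define
$$g(n)=\begin{cases}\ln n/\ln\ln n&\text{(structured)},\\ n^{1/4}&\text{(curved)},\\ n^{1/2}&\text{(general)}.\end{cases}$$

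### A. Lower Bounds on the Tradeoffs

**Theorem 1.** *Each class contains a fixed network, with one queue in the structured case and two otherwise, for which the following holds. Let $V_T\ge2$ be an integer and let $n=T/V_T$ exceed an absolute constant. For every causal policy $\pi$, some $(V_T,1)$-constrained sequence gives*
$$\max\Big\{\mathcal R_T^\pi,\ \sum_iQ_i^\pi(T)\Big\}=\Omega\big(V_T\,g(n)\big).$$
*In the curved and general cases, the bound holds for the queue length alone. In the structured case, for every integer $k\ge1$, some such sequence gives*
$$Q^\pi(T)>kV_T\quad\text{or}\quad \mathcal R_T^\pi\ge\Big(\tfrac1{24}\lfloor n/2\rfloor^{1/(2k+1)}-k\Big)V_T.\tag{3}$$
*For randomized policies, the same holds for the expected regret and queue length.*

*Proof.* With one queue, the adversary offers packets worth slightly more than the oracle's current threshold. It raises the threshold if the policy accepts them, and supplies service if it does not. With two queues, it offers a choice perpendicular to the shifted queue vector and lets the oracle choose the opposite way. See Appendix B. ∎

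Thus the bound $\Omega(V_T)$ of [1] cannot be attained when utilities take arbitrary real values, even with one queue.

### B. Algorithm Performance in $V_T$-Constrained Networks

#### 1) Drift-plus-Penalty Algorithm

With parameter $M>0$, this algorithm maximizes $u-\langle Q(t)/M,x\rangle$ in each slot.

**Theorem 2.** *Consider the one-queue network of Theorem 1, with an integer $V_T\ge8$ and $T\ge3V_T$. For every $M>0$, some $(V_T,1)$-constrained sequence forces Drift-plus-Penalty to have regret or final queue length $\Omega(\sqrt{TV_T})$.*

*Proof.* A burst of size $V_T$ moves the price by $V_T/M$, so the algorithm cannot separate packets whose values are closer than that. A large $M$, on the other hand, produces a long queue. See Appendix C. ∎

#### 2) Price-Chasing Algorithm

The algorithm uses a price with two parts. A *reference price* is computed from past events, and a *correction* is computed from the backlog. The parameters are a buffer size $V\ge1$, a length $S\ge4NV$, and numbers $\rho>1$, $\eta>0$ and $M\ge0$. We require $M>0$ unless the network is structured.

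We treat unused service as part of the action, by setting
$$\bar{\mathcal X}_t=\mathcal X_{\omega_t}+\big([0,1]^N\times\{0\}\big).$$
The algorithm keeps a signed virtual backlog $Y_t$, which is the sum of its past net arrivals in these padded sets.

*Reference price.* Let $\Theta=[0,S+4V]^N$. Define concave *work functions*, equal to $-\infty$ outside $\Theta$, by
$$F_0(\theta)=0,\qquad F_{t+1}(\theta)=\max_{(x,u)\in\bar{\mathcal X}_t}\{F_t(\theta-x)+u\}\qquad(\theta\in\Theta).\tag{4}$$
Thus $F_t(\theta)$ is the best utility in hindsight of a backlog path that stays in $\Theta$ and ends at $\theta$. The reference price is its average gradient over a cube:
$$p_t=\frac1{|C_1|}\int_{C_1}\nabla F_{t+1}(\theta)\,d\theta,\qquad C_1=[2V,S+2V]^N.\tag{5}$$
If $F_{t+1}$ is not finite on a neighborhood of $C_1$, set $p_t=0$. This never happens when $J(V)$ is finite.

*Correction.* Put $D=3\chi V$, $s=D/\ln\rho$, and
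$$\psi(b)=s\,\operatorname{arsinh}(b/\eta)+Mb.$$
For $z\in\mathbb R^N$, let $\beta(z)$ be the unique solution of
$$\sum_{j=1}^m\psi\big(\langle\beta,a_j\rangle\big)\,a_j=z.\tag{6}$$
Changing $z$ by $3V$ changes each $\langle\beta,a_j\rangle$ by at most a factor $\rho$, up to an additive term of order $\rho\eta$. The correction is therefore insensitive to the benchmark's unknown backlog in every exchange direction at once.

> **Algorithm 1: Price Chasing**
>
> Set $Y_0=0$. For $t=0,\dots,T-1$:
> 1. Observe $\omega_t$, and compute $p_t$ and $\beta_t=\beta(Y_t)$.
> 2. Choose $(\bar x_t,u_t)\in\bar{\mathcal X}_t$ maximizing $u-\langle p_t+\beta_t,x\rangle$.
> 3. Execute its component in $\mathcal X_{\omega_t}$, and set $Y_{t+1}=Y_t+\bar x_t$.

All our upper bounds follow from the next theorem. The class of the network enters only through
$$\xi=\begin{cases}0&\text{(structured)},\\[2pt] \dfrac{ND^2}{2\alpha(1-1/\rho)M^2}&\text{(curved)},\\[8pt] 2ND/M&\text{(general)}.\end{cases}$$

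**Theorem 3.** *Consider any event sequence with $J(V)>-\infty$. Put*
$$\Gamma=J(S+4V)-J(V),\qquad E=(m\eta+\xi)T,\qquad H=\rho(2\Gamma+E),$$
$$Z=m\Big[s\ln\Big(3+\frac{2H}{s\eta}\Big)+\sqrt{2MH}\Big].$$
*Then Price Chasing fits buffer $2Z+V$, and*
$$J(V)-U^\pi\le3(\rho^2-1)\Gamma+2\rho^2E+\frac{6N(Z+V)}{S}\,\Gamma.\tag{7}$$

*Proof.* View the work function in coordinates that move with the backlog of a schedule attaining $J(V)$. After subtracting that schedule's utility, it increases in time by at most $\Gamma$. This one budget pays both for errors in the reference price and for its movement. See Appendix D. ∎

The quantity $\Gamma$ is what a clairvoyant controller would gain from a larger buffer. For $S=4NV$ and a $(V,\Lambda)$-constrained sequence, it is $O(V)$ regardless of the horizon.

**Theorem 4.** *Let $V_T\ge1$ and $n=T/V_T\ge16$.*

*(a) For every network in each class, there is a causal policy that knows $T$, $\Lambda$, $A$ and the class, but not $V_T$, with the following guarantee. On every $(V_T,\Lambda)$-constrained sequence, its regret and its peak queue length are $O(V_T\,g(n))$.*

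*(b) If the network is structured and $V_T$ is known, then for every $k\ge1$, Price Chasing achieves peak queue length $O(kV_T)$ and regret $O((k+n^{1/k})V_T)$ on these sequences.*

*Proof.* For known $V_T$, apply Theorem 3 with $M=0$, $M=\sqrt{TV_T}$ or $M=T$, according to the class. Otherwise, double $V$ whenever the events seen so far show that a larger buffer would have been too valuable. See Appendix E. ∎

**Corollary 1.** *Against $(V_T,\Lambda)$-constrained adversaries with fixed $\Lambda\ge1$ and $V_T\ge2$, the optimal worst-case order of the larger of regret and queue length in each class is $V_T\,g(T/V_T)$ as $T/V_T\to\infty$. Every network in the class admits this order, and some network requires it.*

Two observations follow. First, for structured networks the guarantee of [1] improves from $\sqrt n\,V_T$ to less than $V_T\log n$ in order. For constant $V_T$, the regret falls from $O(\sqrt T)$ to $o(\log T)$.

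Second, the constants depend on the directions of the network and not on $|\Omega|$. For single-commodity routing with independent links, the columns of $A$ have the form $e_i-e_j$ or $\pm e_i$. Then $A$ is totally unimodular, $\chi\le N$ and $m=O(N^2)$, so the bounds are polynomial in $N$. If there is no structured part, then $m=N$ and $\chi=1$.

## IV. Adversaries without a Backlog Constraint

If the oracle needs very long queues, no causal policy can always keep both regret and queue length small [1, Theorem 1]. One can still ask for the best regret that a clairvoyant controller could obtain with a given buffer:
$$\mathcal R^*(V)=U^*-J(V).$$

### A. Algorithm Performance in Structured Networks

**Theorem 5.** *Consider a structured network. Let $V\ge1$, $n=T/V\ge16$ and $0<\epsilon\le1$. There are parameters for Price Chasing, and a number $R=O(\epsilon^{-2}V\ln n)$, such that the following holds on every event sequence with $J(V)>-\infty$. The peak queue length is $O(\epsilon^{-1}V\ln n)$, and*
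$$U^\pi\ge J(V)-\epsilon\,[J(R)-J(V)]-\epsilon V.\tag{8}$$
*If (2) also holds, then*
$$\mathcal R_T^\pi\le(1+\epsilon)\,\mathcal R^*(V)+O(\epsilon^{-1}V\ln n).\tag{9}$$

*Proof.* Take $\rho$ close to $1$, and take the averaging cube much larger than the algorithm's own backlog. See Appendix F. ∎

The hypothesis $J(V)>-\infty$ is automatic if every event has an action with $x\le0$, such as refusing all traffic. By (3), a guarantee of the form (9) with fixed $\epsilon$ requires queue length $\Omega(V\ln n/\ln\ln n)$ on the one-queue network.

### B. Discussions

*1) Stochastic networks.* Suppose the events have a common marginal distribution and arbitrary dependence over time. Let
$$\bar U=\min_{\lambda\ge0}\ \mathbb E\max_{(x,u)\in\mathcal X_\omega}\{u-\langle\lambda,x\rangle\}$$
be the usual dual bound on average utility, and assume that the minimum is attained at $\lambda^*$. A schedule that fits buffer $R$ has $\sum_tx_t\le R\mathbf 1$. Hence $\mathbb EJ(R)\le T\bar U+R\|\lambda^*\|_1$.

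Now suppose that some policy on a structured network, even one that sees the future, always fits buffer $V$ and has expected average utility at least $\bar U-\delta$. Taking expectations in (8), Price Chasing has expected average utility at least
$$\bar U-(1+\epsilon)\delta-O\Big((1+\|\lambda^*\|_1)\frac{\ln n}{\epsilon n}\Big).$$
It thus inherits any finite-buffer tradeoff that the process permits, with a logarithmic factor in the buffer and without knowing the process.

*2) Limitations.* The lower bounds use a number of distinct events that grows with $n$, so they do not settle the rate for a fixed finite $\Omega$. For multi-commodity or interference networks, $m$ or $\chi$ may be exponential in $N$. The algorithm is centralized, and each value of $F_t$ requires solving a convex program over the entire past. We have not evaluated it numerically.

## V. Conclusions

With time sharing, bounded buffer value and arbitrary event sets, the $V_T$-constrained problem has three different worst-case answers. The price of causality is nearly logarithmic in $T/V_T$ for structured networks, a fourth root for curved networks, and a square root in general. In each case it is attained by separating the estimation of prices from the correction of queues. It remains open whether a distributed policy that observes only queue lengths can attain the first two rates.

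## Appendix A: Proof of Proposition 1

For one queue, take $A_0=[1]$. Then $a_{\mathcal I}$ is $0$ or $x'-x$, and the two original actions satisfy Definition 3.

In the second case, boundedness implies that $G$ has full column rank. For each sign pattern, consider the vectors $\zeta$ for which every entry of $G\zeta$ is zero or has the prescribed sign. They form a pointed polyhedral cone. There are finitely many such cones, and we fix generators for all of them.

Let $\zeta,\zeta'$ be feasible under $\omega$. Write $\zeta'-\zeta=\sum_r\gamma_r\zeta^{(r)}$ with $\gamma_r\ge0$, using the generators for the sign pattern of $G(\zeta'-\zeta)$. Let $\delta$ be the sum of any subset of these terms. Then $(G\delta)_l$ lies between $0$ and $(G(\zeta'-\zeta))_l$ for every $l$.

Consequently, $(G(\zeta+\delta))_l$ and $(G(\zeta'-\delta))_l$ lie between $(G\zeta)_l$ and $(G\zeta')_l$, and the two pairs have the same sum. So $\zeta+\delta$ and $\zeta'-\delta$ are feasible. By concavity of each $U_{\omega,l}$, their total utility is at least that of $\zeta$ and $\zeta'$.

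Let the columns of $A_0$ be the normalized nonzero vectors $P\zeta^{(r)}$, with parallel vectors merged. For a set $\mathcal I$ of columns, let $\delta$ consist of the terms associated with those columns. Then $P\delta=a_{\mathcal I}$, as required. ∎

## Appendix B: Proof of Theorem 1

It suffices to treat deterministic policies. Given a randomized policy, replace its action after each event history by the expected action. This is a deterministic causal policy with the same expected utility. By (1) and Jensen's inequality, its queues are at most the expected queues of the original.

The following lemma certifies the oracle.

**Lemma 1.** *Let $0\le\lambda_0\le\dots\le\lambda_{T-1}$ be vectors with $\|\lambda_{T-1}\|_1\le1$. Suppose a schedule $(x_t^*,u_t^*)$ ends with empty queues, satisfies $\sum_t\langle\lambda_t,x_t^*\rangle=0$, and maximizes $u-\langle\lambda_t,x\rangle$ in every slot. Then it solves NUM, and (2) holds with $\Lambda=1$. Moreover, every schedule satisfies*
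$$U^*-\sum_tu_t\ge L-\|Q(T)\|_\infty,\qquad L:=\sum_t\big[u_t^*-u_t-\langle\lambda_t,x_t^*-x_t\rangle\big],$$
*and every term of $L$ is nonnegative.*

*Proof.* Put $\lambda_{-1}=0$. By (1),
$$\sum_t\langle\lambda_t,x_t\rangle=\sum_t\Big\langle\lambda_t-\lambda_{t-1},\sum_{\tau\ge t}x_\tau\Big\rangle\le\langle\lambda_{T-1},Q(T)\rangle\le\|Q(T)\|_\infty.$$
Also $\sum_t(u_t^*-u_t)=L-\sum_t\langle\lambda_t,x_t\rangle$. All claims follow. ∎

In every construction, leftover slots are filled with the idle event $\{(0,0)\}$, and the price stays constant during them.

### Structured networks

An *offer of value* $p\in[0,1]$ has action set $\{(a,pa):0\le a\le1\}$. A *service* event has action set $\{(-1,0)\}$.

Write $V=V_T$, $K=\lfloor n/2\rfloor$ and $\varrho=K^{1/(2k+1)}$. If $\varrho\le24k$, the idle sequence proves (3). Assume therefore that $\varrho>24k$, which implies $K\ge4k$.

The adversary keeps a threshold $\lambda$, initially $0$, and plays in phases. At the start of a phase, let $qV$ be the policy's queue length and set
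$$\gamma=\tfrac12\varrho^{2(q-k)}.$$
It stops if $q>k$, if $\lambda>1/2$, or if $K$ phases have been played. Otherwise it makes $V$ offers of value $\lambda+\gamma\le1$.

- *Up phase.* If the policy admits at least $V/2$, the phase ends and $\lambda$ increases by $\gamma$. The oracle admits nothing.
- *Down phase.* Otherwise, $V$ service events follow and $\lambda$ is unchanged. The oracle admits everything.

Let $\lambda_t$ be the threshold at the end of the phase containing slot $t$. Lemma 1 applies, and the oracle fits buffer $V$. If the final value of $q$ exceeds $k$, then (3) holds. Assume it does not, so that the final value of $\gamma$ is at most $1/2$.

Let $\Sigma$ be the sum of $\gamma$ over the down phases. Each down phase contributes at least $\gamma V/2$ to $L$, so $L\ge V\Sigma/2$. We claim that $\Sigma\ge\varrho/12$.

Suppose first that the final threshold exceeds $1/2$. An up phase raises $q$ by at least $1/2$, so it increases $\gamma$ by at least $(\varrho-1)\gamma$. A down phase decreases $\gamma$ by at most $\gamma$. The values of $\gamma$ in the up phases sum to the final threshold. Therefore $\frac12\ge\frac12(\varrho-1)-\Sigma$, which gives the claim.

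Otherwise, all $K$ phases were played. If $K_d$ of them were down phases, then $k\ge(K-K_d)/2-K_d$. So $K_d\ge K/6$, and $\Sigma\ge\frac K6\cdot\frac12\varrho^{-2k}=\varrho/12$.

Lemma 1 now gives $\mathcal R_T^\pi\ge(\varrho/24-k)V$, proving (3). For large $K$, choose $k=\lfloor\ln K/(6\ln\ln K)\rfloor$. Then $\varrho\ge\ln^2K\ge48k$, so the regret or the queue length is at least $kV$.

### Curved and general networks

Let $W=\lfloor V_T/2\rfloor$. There are $K$ phases, each of length $(\kappa+3)W$. We take $\kappa=K$ in the curved case and $\kappa=1$ in the general case, with $K$ as large as the horizon allows.

Let $Q$ be the policy's queue vector at the start of a phase, and put
$$w=Q+W\mathbf 1,\qquad d=(w_2,-w_1)/\|w\|_2.$$
The phase has three parts.

1. For $W$ slots, the net arrival is $\mathbf 1$.
2. For $\kappa W$ slots, the policy chooses $f_t\in[-1,1]$ and the net arrival is $f_td$. Let $F=\sum f_t$. Put $F^*=-W$ if $F\ge0$, and $F^*=W$ otherwise.
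3. For $2W$ slots, the net arrival is $-(W\mathbf 1+F^*d)/(2W)$.

Parts 1 and 3 have zero utility. In part 2, the oracle chooses $f=F^*/(\kappa W)$ throughout. Its partial sums in the phase stay in $[0,2W]^2$ and end at zero.

*Growth of the queues.* The policy's total net arrival in the phase is $(F-F^*)d$, and $|F-F^*|\ge W$. Hence the next value of $w$ is at least $(w+(F-F^*)d)^+$ in each coordinate. The convex function $\tau\mapsto\|(w+\tau d)^+\|_2^2$ equals $\|w\|_2^2+\tau^2$ for $|\tau|\le W$. It is therefore at least $\|w\|_2^2+W^2$ for $|\tau|\ge W$. After $K$ phases,
$$\|Q^\pi(T)\|_2\ge W\big(\sqrt{K+2}-\sqrt2\big).\tag{10}$$

*General case.* Let all utilities be zero. Lemma 1 applies with zero prices. Since $K=\Theta(n)$, (10) is $\Omega(V_T\sqrt n)$. Part 2 is an ordinary wireless slot, with arrivals $(|d_1|,|d_2|)$ and one server whose rates are $2|d_1|$ and $2|d_2|$.

*Curved case.* The adversary also keeps a price $\lambda$, initially $0$. In each phase it picks $i$ with $|d_i|\ge1/\sqrt2$ and puts $\hat\lambda=\lambda+e_i/(8K|d_i|)$. In part 2, the choice $f$ earns any utility between $0$ and
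$$\tfrac12+\langle\hat\lambda,d\rangle f-f^2/16.$$
This function of the net arrival is $\frac18$-strongly concave.

At price $\lambda'$, the best choice is $f=8\langle\hat\lambda-\lambda',d\rangle$. The two prices $\lambda'=\lambda$ and $\lambda'=2\hat\lambda-\lambda$ give $1/K$ and $-1/K$ in some order. Once $F^*$ is determined, assign to the whole phase the price that gives $F^*/(KW)$, and make it the new $\lambda$.

These prices are nondecreasing. Each phase adds at most $\sqrt2/(4K)$ to their $\ell_1$ norm, so all prices, including $\hat\lambda$, have norm below $3/8$. Hence utilities lie in $[0,1]$ and Lemma 1 applies. Since $K=\Theta(\sqrt n)$, (10) is $\Omega(V_Tn^{1/4})$. ∎

## Appendix C: Proof of Theorem 2

Write $V=V_T$. The algorithm fully admits an offer of value $p$ if $Q<Mp$, and refuses it if $Q>Mp$.

If $M\ge\sqrt{TV}$, make $T$ offers of value $1$. The oracle refuses them all, and Lemma 1 applies with price $1$. The final queue length is at least $\min\{M,T\}\ge\sqrt{TV}$.

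Otherwise, let $\gamma=\min\{1/2,V/(4M)\}$, so that $\gamma\ge\frac14\sqrt{V/T}$. Play $K=\lfloor T/(3V)\rfloor$ periods. Each has $V$ offers of value $1/2$, then $V$ offers of value $1/2+\gamma$, then $V$ service events. The oracle admits exactly the high offers, and Lemma 1 applies with price $1/2$.

If the queue is at least $M/2$ after the low offers, the algorithm admits at most $M\gamma+1<V/2$ of the high offers. If it is below $M/2$, all low offers were admitted. So a period in which at least $V/2$ high offers are admitted raises the queue by at least $V/2$. Any other period lowers it by at most $V$ and contributes at least $\gamma V/2$ to $L$.

Thus either $Q(T)>KV/4$, or at least $K/6$ periods are of the second kind. In the latter case, Lemma 1 gives $\mathcal R_T^\pi+Q(T)\ge KV\gamma/12$. Both bounds are $\Omega(\sqrt{TV})$. ∎

## Appendix D: Proof of Theorem 3

Fix a schedule attaining $J(V)$, with utilities $u_t^*$ and queues $q_t\in[0,V]^N$. Put $\bar x_t^*=q_{t+1}-q_t$. Its unused service is at most $1$ per queue and slot, so $(\bar x_t^*,u_t^*)\in\bar{\mathcal X}_t$. Define
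$$z_t=Y_t-q_t,\qquad d_t=\bar x_t-\bar x_t^*=z_{t+1}-z_t,$$
$$h_t(\nu)=\max_{(x,u)\in\bar{\mathcal X}_t}\{u-u_t^*-\langle\nu,x-\bar x_t^*\rangle\}.$$
The function $h_t$ is convex and nonnegative. It measures how far the fixed schedule is from a best response to the price $\nu$.

We first analyze the reference price.

**Lemma 2.** *We have $\sum_th_t(p_t)\le2\Gamma$. If $\|z_t\|_\infty\le Z$ for all $t\le T$, then*
$$J(V)-U^\pi\le\frac43\Big(-\sum_t\langle\beta_t,d_t\rangle\Big)^++\frac{(4V+6Z)N}{S}\,\Gamma.$$

*Proof.* For $y\in[0,S+3V]^N$, put
$$\tilde F_t(y)=F_t(y+q_t)-\sum_{\tau<t}u_\tau^*,\qquad\gamma_t(y)=\tilde F_{t+1}(y)-\tilde F_t(y).$$
We have $\tilde F_0=0$. Using $(\bar x_t^*,u_t^*)$ in (4) shows that $\tilde F_t$ is nondecreasing in $t$. A path in $\Theta$ gives a schedule whose interval sums are at most $S+4V$, so $F_T\le J(S+4V)$. Therefore
$$\gamma_t(y)\ge0,\qquad\sum_t\gamma_t(y)\le\Gamma.\tag{11}$$

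Let $C_0=[2V,S+V]^N$ and $C_2=[V,S+2V]^N$. For every $t$,
$$C_0\subseteq C_1-q_{t+1}\subseteq C_2.$$
Since $NV/S\le1/4$, their volumes satisfy
$$\frac{|C_0|}{|C_1|}\ge1-\frac{NV}S\ge\frac34,\qquad\frac{|C_2|}{|C_1|}\le1+\frac{2NV}S\le2.\tag{12}$$
Each $\tilde F_t$ is finite and concave on a neighborhood of $C_2$. Hence it is Lipschitz on $C_2$ and differentiable almost everywhere there.

*Step 1: errors in the price.* Suppose $\nu=\nabla\tilde F_{t+1}(y)$ exists, where $y\in C_2$. The maximum in (4), taken for all $\theta\in\mathbb R^N$, is a concave function. It agrees with $F_{t+1}$ near $y+q_{t+1}$, which is interior to $\Theta$. So $\nu$ is a supergradient of this function there. Evaluating it at $y+q_t+x$ gives
$$F_t(y+q_t)+u\le F_{t+1}(y+q_{t+1})+\langle\nu,x-\bar x_t^*\rangle\qquad\text{for all }(x,u)\in\bar{\mathcal X}_t.$$
That is,
$$h_t\big(\nabla\tilde F_{t+1}(y)\big)\le\gamma_t(y).\tag{13}$$
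The price $p_t$ is the average of $\nabla\tilde F_{t+1}$ over $C_1-q_{t+1}$. Jensen's inequality gives $h_t(p_t)\le|C_1|^{-1}\int_{C_2}\gamma_t$. Summing and using (11) and (12) proves the first claim.

*Step 2: a price with small total movement.* Let $\tilde p_t$ be the average of $\nabla\tilde F_{t+1}$ over $C_0$, and let $\tilde p_{-1}=0$. The $i$th coordinate of $\tilde p_t-\tilde p_{t-1}$ is the difference between the averages of $\gamma_t$ over two opposite faces of $C_0$, divided by $S-V$. By (11),
$$\sum_t\|\tilde p_t-\tilde p_{t-1}\|_1\le\frac{2N\Gamma}{S-V}\le\frac{3N\Gamma}S.$$
Summation by parts then gives
$$\Big|\sum_t\langle\tilde p_t,d_t\rangle\Big|=\Big|\sum_t\langle\tilde p_t-\tilde p_{t-1},z_T-z_t\rangle\Big|\le\frac{6NZ\Gamma}S.\tag{14}$$

*Step 3: comparing the two prices.* The algorithm cannot compute $\tilde p_t$, because it does not know $q_{t+1}$. Consider the affine function
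$$\ell_t(\nu)=u_t^*-u_t+\langle\nu,d_t\rangle.$$
By definition, $\ell_t\ge-h_t$. Split $C_1-q_{t+1}$ into $C_0$ and the remainder, and apply (13) on the remainder:
$$|C_1|\,\ell_t(p_t)\ge|C_0|\,\ell_t(\tilde p_t)-\int_{C_2\setminus C_0}\gamma_t.$$
The algorithm's choice gives $\ell_t(p_t+\beta_t)\le0$, so $\ell_t(p_t)\le-\langle\beta_t,d_t\rangle$. By (11) and (12),
$$\sum_t\ell_t(\tilde p_t)\le\frac43\Big(-\sum_t\langle\beta_t,d_t\rangle\Big)^++\frac{4NV\Gamma}S.$$
Finally, $J(V)-U^\pi=\sum_t\ell_t(\tilde p_t)-\sum_t\langle\tilde p_t,d_t\rangle$. Now use (14). ∎

We next analyze the correction. The left side of (6) is the gradient of
$$\Psi(\beta)=\sum_j\int_0^{\langle\beta,a_j\rangle}\psi(b)\,db.$$
This function is smooth and superlinear. Its Hessian is $AWA^\top\succ0$, where $W=\operatorname{diag}\big(\psi'(\langle\beta,a_j\rangle)\big)$. Hence $\beta(z)$ is well defined and smooth, and $\beta=\nabla\Phi$ for the convex conjugate $\Phi$ of $\Psi$. Writing $b_j(z)=\langle\beta(z),a_j\rangle$, direct integration gives
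$$\Phi(z)=\sum_j\Big[s\Big(\sqrt{b_j(z)^2+\eta^2}-\eta\Big)+\tfrac12Mb_j(z)^2\Big].\tag{15}$$
In particular, $\Phi\ge0$ and $\Phi(0)=0$.

**Lemma 3.** *(a) If $\Phi(z)\le H$, then $\|z\|_\infty\le Z$.*

*(b) Suppose $\|z'-z\|_\infty\le3V$, and write $b=b_j(z)$ and $b'=b_j(z')$. Then $M|b'-b|\le D$, and for every $c\in[-2,2]$,*
$$cb'\le\rho(cb)^+-\rho^{-1}(cb)^-+\rho\eta.$$

*Proof.* (a) By (15), $|b_j|\le\eta+H/s$ and $M|b_j|\le\sqrt{2MH}$. By (6), $\|z\|_\infty\le\sum_j|\psi(b_j)|$. Now use $\operatorname{arsinh}x\le\ln(1+2x)$ for $x\ge0$.

(b) The map $z\mapsto(\psi(b_j(z)))_j$ has Jacobian $WA^\top(AWA^\top)^{-1}$. We recall why its norm is bounded independently of $W$ [22], [23]. For $y\in\mathbb R^N$ and $f\in\mathbb R^m$, expand $\det\big((A+\tau yf^\top)WA^\top\big)$ by the Cauchy–Binet formula and differentiate at $\tau=0$. The result is
$$f^\top WA^\top(AWA^\top)^{-1}y=\sum_{\mathcal B}\frac{\det(A_{\mathcal B})^2\prod_{j\in\mathcal B}W_{jj}}{\det(AWA^\top)}\ f_{\mathcal B}^\top A_{\mathcal B}^{-1}y,$$
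where the sum runs over the invertible submatrices. The weights are nonnegative and sum to one. Taking $f$ to be a coordinate vector shows that the Jacobian has $\ell_\infty$ operator norm at most $\chi$.

It follows that $|\psi(b')-\psi(b)|\le3\chi V=D$. Both summands of $\psi$ are nondecreasing, so each changes by at most $D$. This gives $M|b'-b|\le D$. Writing $b=\eta\sinh\vartheta$, it also gives
$$b'\le\eta\sinh(\vartheta+\ln\rho)=\tfrac\eta2\big(\rho e^{\vartheta}-\rho^{-1}e^{-\vartheta}\big)\le\rho\big(b^++\tfrac\eta2\big)-\rho^{-1}b^-.$$
The same holds for $(-b,-b')$. Multiply the appropriate inequality by $|c|$. ∎

The exchange property links the two parts of the price.

**Lemma 4.** *In every slot, with $h=h_t(p_t)$, we have $h-\langle\beta_t,d_t\rangle\ge0$ and*
$$\Phi(z_{t+1})-\Phi(z_t)+\rho^{-1}\big(h-\langle\beta_t,d_t\rangle\big)\le\rho(h+m\eta)+\xi.$$

*Proof.* Let $\bar{\mathcal S}=\mathcal S_{\omega_t}+([0,1]^N\times\{0\})$. This set has the exchange property for $A$, with the identity columns carrying the differences in padding. Those coefficients are at most $1$ in absolute value. Applying Definition 3 to single columns shows that the other coefficients are at most $2$ in absolute value.

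Split the algorithm's action as $(x^{\rm s},u^{\rm s})+(x^{\rm k},u^{\rm k})\in\bar{\mathcal S}+\mathcal K_{\omega_t}$. Split the fixed schedule's action in the same way, marking its parts with stars. Each part of the algorithm's action maximizes $u-\langle\mu,x\rangle$ over its own set, where $\mu=p_t+\beta_t$. Using the exchange property, write
$$x^{\rm s}-x^{\rm s*}=\sum_jc_ja_j,\qquad r=x^{\rm k}-x^{\rm k*},\qquad B^\pm=\sum_j\big(c_j\langle\beta_t,a_j\rangle\big)^\pm.$$

Let $\mathcal I=\{j:c_j\langle\beta_t,a_j\rangle>0\}$. There are actions $(x^{\rm s*}+a_{\mathcal I},u_1)$ and $(x^{\rm s}-a_{\mathcal I},u_2)$ in $\bar{\mathcal S}$ with
$$u_1-u^{\rm s*}\ge u^{\rm s}-u_2\ge\langle\mu,a_{\mathcal I}\rangle=\langle p_t,a_{\mathcal I}\rangle+B^+.$$
The first inequality is the exchange property, and the second is optimality. In the other part, optimality and strong concavity (with $\alpha=0$ allowed) give
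$$u^{\rm k}-u^{\rm k*}\ge\langle\mu,r\rangle+\tfrac\alpha2\|r\|_2^2.$$
Adding $(x^{\rm s*}+a_{\mathcal I},u_1)$ to either $(x^{\rm k*},u^{\rm k*})$ or $(x^{\rm k},u^{\rm k})$ produces an action in $\bar{\mathcal X}_t$. By the definition of $h$,
$$B^+\le h,\qquad\kappa:=h-B^+-\langle\beta_t,r\rangle\ge\tfrac\alpha2\|r\|_2^2.\tag{16}$$
In particular, $h-\langle\beta_t,d_t\rangle=B^-+\kappa\ge0$.

Every point $z$ on the segment from $z_t$ to $z_{t+1}$ satisfies $\|z-Y_t\|_\infty\le V+2\le3V$, so Lemma 3(b) applies. When $M>0$, applying it to the identity columns also gives $\|\beta(z)-\beta_t\|_\infty\le D/M$. Integrating $\langle\beta(z),d_t\rangle$ along the segment yields
$$\Phi(z_{t+1})-\Phi(z_t)\le\rho B^+-\rho^{-1}B^-+\rho m\eta+\langle\beta_t,r\rangle+\tfrac DM\|r\|_1.$$
In the structured case $r=0$, and the last term is omitted. By (16), the right side is at most
$$\rho(h+m\eta)-\rho^{-1}(B^-+\kappa)+\Big[\tfrac DM\|r\|_1-(1-\rho^{-1})\kappa\Big].$$

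It remains to bound the bracket by $\xi$. In the structured case it is nonpositive. In the general case, use $\|r\|_1\le2N$. In the curved case, use $\|r\|_1\le\sqrt N\|r\|_2$ and (16), and maximize the resulting quadratic in $\|r\|_2$. ∎

We can now finish the proof. Sum Lemma 4 over any initial interval and use $\sum_th_t(p_t)\le2\Gamma$. This gives $\Phi(z_t)\le H$ for all $t\le T$, so $\|z_t\|_\infty\le Z$ by Lemma 3(a).

The actual net arrival is at most $\bar x_t$ in each coordinate. Its sum over an interval $[t',t)$ is thus at most $Y_{t,i}-Y_{t',i}\le2Z+V$. By (1), the algorithm fits buffer $2Z+V$.

Finally, summing Lemma 4 over all slots and using $\Phi(z_T)\ge0$ gives
$$-\sum_t\langle\beta_t,d_t\rangle\le(\rho^2-1)\sum_th_t(p_t)+\rho^2E\le2(\rho^2-1)\Gamma+\rho^2E.$$
Substituting into Lemma 2 proves (7). ∎

## Appendix E: Proof of Theorem 4

### A known buffer size

Let $n\ge16$. Consider any sequence of at most $nV$ slots for which
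$$J(V)>-\infty,\qquad J(2V)-J(V)\le6\Lambda V.\tag{17}$$
Take $S=4NV$ and $\eta=1/n$. By concavity, $\Gamma\le(4N+3)\,6\Lambda V=O(V)$. Choose the other parameters as follows.

- *Structured.* Take $M=0$ and $\rho=n^{1/(2k)}$. Then $s=6k\chi V/\ln n$, $E\le mV$ and $H=O(V\sqrt n)$. Hence $Z=O(s\ln n)=O(kV)$, and (7) is $O((k+n^{1/k})V)$. For $k=2\ln n/\ln\ln n$ we have $n^{1/k}=\sqrt{\ln n}$, so both bounds are $O(Vg(n))$.

- *Curved.* Take $\rho=2$ and $M=V\sqrt n$. Then $\xi=O(1/n)$, so $E$ and $H$ are $O(V)$. Hence $Z=O(V\ln n+Vn^{1/4})=O(Vn^{1/4})$, and (7) is $O(V+Z)$.

- *General.* Take $\rho=2$ and $M=Vn$. Again $\xi=O(1/n)$ and $H=O(V)$. Hence $Z=O(V\sqrt n)$, and (7) is $O(V+Z)$.

In every class, (17) therefore implies that the peak queue length and $J(V)-U^\pi$ are $O(Vg(n))$.

On a $(V_T,\Lambda)$-constrained sequence, $J(V_T)\ge U^*$ and $J(2V_T)\le U^*+2\Lambda V_T$. So (17) holds with $V=V_T$, which proves part (b).

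### An unknown buffer size

Let $J_{a,b}$ be the function of Definition 1 for slots $a,\dots,b-1$, starting with empty queues. By (1), restricting a schedule does not increase its buffer, and concatenating two schedules at most adds their buffers. Hence
$$J_{0,b}(v)\le J_{0,a}(v)+J_{a,b}(v),\qquad J_{0,a}(v)+J_{a,b}(v')\le J_{0,b}(v+v').\tag{18}$$

Say that $v$ *passes at time $t$* if $J_{0,t}(v)$ is finite and
$$J_{0,t}(2v)-J_{0,t}(v)\le3\Lambda v.$$
By concavity, if $v$ passes at $t$, then so does every larger value.

Every $v\ge V_T$ passes at all times. To see this, let $U_t^*$ be the oracle's utility before slot $t$. Then $J_{0,t}(v)\ge U_t^*$, while (18) and (2) give
$$J_{0,t}(2v)+U^*-U_t^*\le J_{0,T}(3v)\le U^*+3\Lambda v.$$

The policy works in stages $j=0,1,\dots$. After observing $\omega_t$, it increases $j$, if necessary, until $2^j$ passes at time $t+1$. In stage $j$ it runs a fresh copy of Algorithm 1 on the events of that stage. It uses the parameters above, with $V=2^j$ and $n_j=\max\{16,T/2^j\}$.

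Let $j^*$ be the least integer with $2^{j^*}\ge V_T$. No later stage is reached. Let $t_j$ be the number of slots spent in stages up to $j$, so that $t_{-1}=0$ and $t_{j^*}=T$. Then $2^j$ passes at $t_j$. For an empty stage, this follows from monotonicity of the test, or trivially if $t_j=0$.

Write $v=2^j$, $a=t_{j-1}$ and $b=t_j$. By (18) and concavity, $J_{a,b}(v)$ is finite and
$$J_{a,b}(2v)-J_{a,b}(v)\le J_{0,b}(3v)-J_{0,b}(v)\le6\Lambda v.$$
So (17) holds in each stage. The schedule of stage $j$ fits buffer $O(2^jg(n_j))$, and earns at least $J_{a,b}(v)-O(2^jg(n_j))$.

The function $g$ is increasing and satisfies $g(2x)\le\sqrt2\,g(x)$ for $x\ge16$. Also $n_j\le2^{j^*-j}n$. Therefore
$$\sum_{j\le j^*}2^jg(n_j)=O(V_T\,g(n)).$$
Since buffers at most add, this proves the queue bound.

For the regret, (18) and the test at time $t_{j-1}$ give, for $j\ge1$,
$$J_{t_{j-1},t_j}(2^j)\ge J_{0,t_j}(2^j)-J_{0,t_{j-1}}(2^{j-1})-3\Lambda2^{j-1}.$$
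These inequalities telescope to
$$\sum_{j=0}^{j^*}J_{t_{j-1},t_j}(2^j)\ge J_{0,T}(2^{j^*})-3\Lambda2^{j^*}\ge U^*-6\Lambda V_T.$$
Subtracting the losses of the stages proves part (a). ∎

## Appendix F: Proof of Theorem 5

Take
$$M=0,\qquad\rho=e^{\epsilon/24},\qquad\eta=\frac{\epsilon}{3mn}.$$
Then $s=72\chi V/\epsilon$ and $E=\epsilon V/3$.

Utilities lie in $[0,1]$, so $\Gamma\le T=nV$ for every choice of $S$. Hence $H\le3nV$ and $2H/(s\eta)\le mn^2/4$. It follows that
$$Z\le Z_0:=ms\ln(mn^2)=O(\epsilon^{-1}V\ln n),$$
which gives the queue bound.

Since $Z_0$ does not depend on $S$, we may set
$$S=12N(Z_0+V)/\epsilon,\qquad R=S+4V.$$
The three terms in (7) are then at most $\epsilon\Gamma/2$, $\epsilon V$ and $\epsilon\Gamma/2$, respectively. This proves (8).

Under (2), we have $J(R)-J(V)\le\mathcal R^*(V)+\Lambda R$. Thus
$$\mathcal R_T^\pi\le(1+\epsilon)\mathcal R^*(V)+\epsilon\Lambda R+\epsilon V,$$
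which is (9). ∎
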